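# The Worst-Case Price of Coarser DPOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic partial-order reduction (DPOR) verifies a concurrent program by exploring one execution from each equivalence class. Reads-from (RF) equivalence can have exponentially fewer classes than Mazurkiewicz equivalence, but under sequential consistency its classes cost more to generate. We ask how much of the reduction an algorithm can be guaranteed to turn into running time.

We show, unconditionally, that the map from Mazurkiewicz classes to RF classes can reproduce any function on $N$ bits computed by a polynomial-length Boolean program with $O(N)$ registers. For any fixed $\varepsilon>0$, the resulting concurrent program has at most $2^{(1+\varepsilon)N}$ Mazurkiewicz classes and as many RF classes as the function has values, both up to polynomial factors. Its number of threads grows with the input. Hence, unless exhaustive search for such functions can be exponentially improved, no verifier runs in time $\mathrm{poly}(n,C_{\mathrm{RF}})\cdot C_{\mathrm{Maz}}^{1-\delta}$ for any $\delta>0$. Here $n$ is the program size and $C_{\mathrm{RF}},C_{\mathrm{Maz}}$ are the class counts. Moreover, an RF-optimal checker that merely matched the time and polynomial space of Mazurkiewicz DPOR would perform meet-in-the-middle search in polynomial space.

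For a fixed number $t$ of threads and an inverse-polynomial ratio $\rho=C_{\mathrm{RF}}/C_{\mathrm{Maz}}$, we determine the optimal worst-case time per RF class. If CNF satisfiability with unbounded clause width admits no exponential improvement, this time is $\min\{1/\rho,\,n^t\}$, up to a polynomial factor whose degree is independent of $t$ and $\rho$.

## 1 Introduction

A concurrent program is correct only if it is correct under every schedule, and even short programs have too many schedules to run. Stateless model checkers address this with dynamic partial-order reduction (DPOR) [1], which partitions the executions into classes and explores representatives. For Mazurkiewicz equivalence the cost is well understood. The TruSt algorithm visits each class once, uses polynomial space, and spends polynomial time per class [2, 3].

Further savings have been sought in coarser equivalences. Reads-from (RF) equivalence remembers which write each read observes and forgets the order of the writes [4, 5]. Value-based equivalences forget still more [6]. The number of classes can drop exponentially. However, the checker must now decide whether a proposed class contains any execution, and under sequential consistency (SC) this is NP-complete [7].

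Zhang, Majumdar, Mathur, and Ong [8] recently put this tradeoff in quantitative form. Let $\rho=C_{\mathrm{RF}}/C_{\mathrm{Maz}}$ be the ratio of the two class counts, and let $h$ be the cost of an RF class relative to a Mazurkiewicz class. RF exploration wins when $h\rho<1$. They study the complexity of computing and estimating $\rho$. They regard $h$ as difficult to characterize, and measure it by pilot runs.

In this paper we study $h$, over all algorithms. If $h$ could always be kept below $\rho^{-1/2}$, say, then every large reduction would give a large speedup. We consider two problems for programs of size $n$.

**Problem 1 (Guaranteed speedup).** Is there a $\delta>0$ such that every program can be verified in time $n^{O(1)}\cdot\rho^{\delta}\cdot C_{\mathrm{Maz}}$?

**Problem 2 (Optimal overhead).** For programs with $t$ threads and ratio $\rho$, what is the least worst-case verification time per RF class?

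Hardness of consistency checking settles neither problem. A checker need not ask any particular query, and it may charge an expensive query to other classes. A lower bound must therefore control both counts for the whole program, including all executions in which the intended simulation goes wrong.

**The RF projection is universal.** Our main construction provides this control. It compiles a function $f$ on $N$ bits into a concurrent program with one successful Mazurkiewicz class for each input. Two of these classes are RF-equivalent exactly when $f$ takes the same value on their inputs. If $f$ is computed in polynomial time and linear space, the unsuccessful executions increase the RF count by a polynomial factor. They increase the Mazurkiewicz count by a polynomial factor times $2^{\varepsilon N}$, for any fixed $\varepsilon>0$ (Theorem 2). The theorem needs no complexity assumption, but it uses an unbounded number of threads.

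**Consequences for time and space.** A positive answer to Problem 1 would exponentially improve exhaustive search for every polynomial-time, linear-space predicate. This remains true if the verifier is allowed an arbitrary polynomial in $C_{\mathrm{RF}}$ (Theorem 3). Unless such an improvement exists, the exponent of Mazurkiewicz DPOR is optimal even on programs with polynomially many RF classes.

In polynomial space, even breaking even would be a breakthrough. An RF-optimal checker with TruSt's time and space bounds would solve Subset Sum on $m$ numbers in randomized time $2^{(1/2+\varepsilon)m}$ and polynomial space (Theorem 4). The best published polynomial-space exponent that we know is $0.86$.

**A fixed number of threads.** Known algorithms achieve time $\min\{1/\rho,n^t\}\cdot n^{O(1)}$ per RF class. A second construction shows that $\min\{1/\rho,n^{t-2}\}$ cannot be improved by a power of $n$, for any fixed $t\ge3$ and any inverse-polynomial ratio (Theorem 5). This assumes that exhaustive search is essentially optimal for CNF formulas of unbounded width. Under that assumption, the better of the two existing kinds of checker is worst-case optimal up to a fixed polynomial factor.

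**Organization.** Section 2 fixes the model and the assumptions. Section 3 records the upper bounds. Section 4 presents the universality theorem and its consequences, and Section 5 treats a fixed number of threads. Section 6 discusses related work. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Concurrent Programs

A program $P$ has $t$ deterministic, loop-free threads with $n$ instructions in total. Threads read and write shared locations, all initially $0$, and perform local steps that can be simulated in polynomial time. An SC execution interleaves the threads, and each read returns the latest write to its location. An execution is *maximal* if every thread has ended. The program is *safe* if no execution reaches the instruction `error`.

We write `expect(x,v)` for reading $x$ and ending the thread unless the value is $v$. We abbreviate `expect(x,1)` to `expect(x)`. This is ordinary termination: nothing blocks, and executions with failed expectations are included in all counts. A *flag* is a location with a single write instruction, which writes $1$.

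### 2.2 Execution Graphs and Equivalences

We use the definitions of [8]. The *RF graph* of an execution records its labeled events, their program order, and the source of each read. The *full graph* also records the *coherence order*, which is the order of the writes to each location. Executions are RF-equivalent if their RF graphs agree, and Mazurkiewicz equivalent if their full graphs agree.

We write $C_{\mathrm{RF}}$ and $C_{\mathrm{Maz}}$ for the numbers of classes of maximal executions, and $\rho=C_{\mathrm{RF}}/C_{\mathrm{Maz}}$. A checker is *RF-optimal* if it outputs exactly one maximal execution from each RF class.

### 2.3 Exhaustive Search

A *register program* has $S$ Boolean registers and a sequence of $T$ instructions. The first $N\ge1$ registers hold the input and the others start at $0$. Each instruction overwrites one register with a Boolean function of two registers. The output is the final content of a designated set of registers. A program with one output bit is *satisfiable* if it outputs $1$ on some input.

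**Search Hypothesis.** For every $\delta>0$ there is a $d$ such that satisfiability of register programs with $S\le dN$ cannot be decided in time $2^{(1-\delta)N}(N+T)^{O(1)}$.

**CNF Hypothesis.** There is no $\delta>0$ such that satisfiability of CNF formulas with $N$ variables and $m$ clauses of arbitrary width can be decided in time $2^{(1-\delta)N}(N+m)^{O(1)}$.

The second hypothesis implies the first, because $N+2$ registers suffice to evaluate a CNF formula. Our reductions apply to both the deterministic and the bounded-error versions.

We do not use the Exponential Time Hypothesis or its strong form for $k$-SAT. Subexponential algorithms for clauses of fixed width have recently been announced [9, 10]. We know of no algorithm that contradicts either hypothesis above.

## 3 What Can Existing Checkers Guarantee?

There are two standard ways to obtain one execution per RF class. One explores all Mazurkiewicz classes and discards repetitions. The other explores RF graphs directly and calls a consistency checker.

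**Proposition 1 (after [2, 3, 5]; Appendix A).** *RF-optimal exploration is possible in time*
$$C_{\mathrm{RF}}\cdot\min\{1/\rho,\;n^t\}\cdot n^{O(1)}.$$
*It is also possible in polynomial space and time $C_{\mathrm{RF}}\cdot C_{\mathrm{Maz}}\cdot n^{O(1)}$. The degrees of the unspecified polynomials do not depend on $t$.*

These bounds appear wasteful. When $n^t$ exceeds $1/\rho$, the first bound gains nothing from the coarser equivalence. The second can be quadratically worse than Mazurkiewicz exploration. The next two sections show what improving them would entail.

## 4 From Functions to RF Projections

Forgetting coherence maps Mazurkiewicz classes onto RF classes. A faster checker would have to exploit some structure in this map. We show that the map can reproduce an arbitrary computation, with little increase in its domain or its range.

**Theorem 2 (Universality; Appendix B).** *For every $\varepsilon>0$ there are a constant $c$ and a polynomial-time compiler with the following property. Its input is a register program with $N$ inputs, $S$ registers, and $T$ instructions, computing a function $f$. Its output is a concurrent program with at most $c(S+T)$ instructions and a distinguished controller thread. All shared locations are Boolean, and each is written at most twice. Moreover:*

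1. *The Mazurkiewicz classes in which the controller reaches the end of its code are in bijection with $\{0,1\}^N$. In the class of $x$, the controller ends holding $f(x)$. The classes of $x$ and $x'$ are RF-equivalent if and only if $f(x)=f(x')$.*
2. $|\mathrm{im}\,f|\le C_{\mathrm{RF}}\le c(S+T)\,|\mathrm{im}\,f|$.
3. $2^N\le C_{\mathrm{Maz}}\le c(S+T)\,2^{N+\varepsilon S}$.

The length $T$ of the computation does not appear in the exponent. This is what allows us to work from the Search Hypothesis.

**Computing in the coherence order.** No thread may learn an intermediate value, since this would split RF classes. We represent a value from a set of size $q$ by $q$ *token* threads. Each token races with another writer, and at most one token can win any races. The winner's identity is the value.

A cycle of reading threads tests a disjunction of statements about the winners. All of its reads can succeed only if some disjunct holds, and their sources do not reveal which one. The controller starts these tests one at a time, so their failure patterns add up instead of multiplying.

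**Keeping the Mazurkiewicz count small.** A token may win its first races and lose later ones. Such executions eventually fail, but they still count. We arrange that a stored value is used exactly twice, once when it is stored and once when it is retrieved. While in storage it contributes a factor of at most three, and after retrieval it contributes none. Packing $s$ bits into each value reduces the total factor to $3^{\lceil S/s\rceil}$.

**No guaranteed speedup.** When $f$ has one output bit, the program has only $O(S+T)$ RF classes, and verifying it decides whether $f$ is satisfiable.

**Theorem 3 (Appendix C).** *Assume the Search Hypothesis, and let the number of threads be part of the input. For no $\delta>0$ can safety be decided in time*
$$(n\cdot C_{\mathrm{RF}})^{O(1)}\cdot C_{\mathrm{Maz}}^{\,1-\delta}.$$

Since $\rho^\delta C_{\mathrm{Maz}}=C_{\mathrm{RF}}^{\delta}C_{\mathrm{Maz}}^{1-\delta}$, Problem 1 has a negative answer under this hypothesis. The theorem covers stateful and symbolic verifiers with unlimited memory. It also holds with $C_{\mathrm{RF}}$ replaced by the class count of any coarser equivalence, such as reads-value-from [6], because that count is no larger.

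**Polynomial space.** When $f$ has many output bits, RF-optimal exploration lists its distinct values. A table of values makes this easy, but a polynomial-space checker cannot keep one.

**Theorem 4 (Appendix D).** *Suppose that an RF-optimal checker for arbitrarily many threads runs in polynomial space and time $n^{O(1)}C_{\mathrm{Maz}}^{\alpha}$. Then, for all constants $d$ and $\eta>0$, the following are possible in polynomial space:*

1. *computing $|\mathrm{im}\,f|$ for register programs with $S\le dN$, in time $2^{(\alpha+\eta)N}(N+T)^{O(1)}$;*
2. *solving Subset Sum on $m$ integers of polynomial bit length, with bounded error, in time $2^{(\alpha/2+\eta)m}m^{O(1)}$.*

Proposition 1 achieves $\alpha=2$. Any $\alpha<1.72$ would improve the $2^{0.86m}$ polynomial-space bound for Subset Sum [11, 12]. Matching TruSt means $\alpha=1$, which would essentially recover the running time of meet-in-the-middle [13] without its table.

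## 5 The Overhead for a Fixed Number of Threads

For fixed $t$ the time per RF class is polynomial, and the question is its degree. We compare programs whose ratio is about $n^{-\gamma}$.

**Theorem 5 (Appendix E).** *Assume the CNF Hypothesis. Fix $t\ge3$, a rational $\gamma>0$, and $\delta>0$. Safety of $t$-thread programs cannot be decided in time*
$$O\!\left(C_{\mathrm{RF}}\cdot n^{\min\{\gamma,\,t-2\}-\delta}\right),$$
*even under the promise that $n^{\gamma-\delta}\le1/\rho\le n^{\gamma+\delta}$.*

With Proposition 1, this places the optimal exponent of the time per class between $\min\{\gamma,t-2\}$ and $\min\{\gamma,t\}+O(1)$, where the constant is absolute. Up to this constant, the worst-case overhead absorbs the whole reduction until $1/\rho$ reaches $n^t$. Beyond that point, further reduction becomes speedup.

**Storing values as delays.** We can no longer create a thread for each token. Instead we arrange the threads in a chain, and neighbors pass through a ring of locations without overtaking each other. Their relative delay is recorded in the coherence order and is invisible to their reads. The delays encode an assignment to about $(t-2)\log n$ variables. For each clause, a middle thread briefly adds to the delay if its part of the assignment satisfies that clause. The two end threads race on one location, and the outcome records whether any delay was added.

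**Computing first and querying later.** This phase can fail in polynomially many ways, with a degree that grows with $t$. We therefore run it only once. Afterwards, one thread chooses the remaining variables by visible races and reads the recorded clause bits. There are enough visible choices to dominate all failures of the first phase. Each choice contributes few RF classes, but requires a decision about all hidden assignments.

## 6 Related Work

We study verification time as a function of both class counts.

**Counting execution classes.** Balasubramanian et al. [3] study the Mazurkiewicz count, and Zhang et al. [8] study the RF count and the ratio. The latter paper places an NP-hard consistency instance in a program through guarded reads, and cancels the failing classes by subtracting two counts. We use guarded reads in the same way, but must bound the failing classes. Our gadget for choosing visible bits also comes from these papers.

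**Consistency checking.** SC consistency with given read sources is NP-complete [7] and W[1]-hard in the number of threads [14]. Chini and Saivasan [15] study it as a function of the number of writes. These results concern a single query. Our cyclic test develops Papadimitriou's clause gadget [16]. Writing a marker and reading it back to certify exclusion is used in [7, 8]. The no-overtaking argument is that of hand-over-hand locking [17].

**The cost of partial-order reduction.** Polynomial time per RF class is known for release-acquire [18], and for SC, TSO, and PSO with a fixed number of threads [5, 19]. Nguyen et al. [20] show that computing alternatives in unfolding-based DPOR is NP-complete. Herbreteau et al. [21] show that near-optimal stateful reductions are hard to construct. Neither lower bound relates the cost of one equivalence to the size of another.

**Fine-grained complexity.** Splitting variables into groups and listing partial assignments is a standard technique [22, 23]. Abboud et al. [24] base lower bounds on satisfiability for models richer than CNF, as we do with the Search Hypothesis. Beame [25] proves a quadratic time-space tradeoff for finding the unique elements of an explicit list. This suggests, but does not prove, that $\alpha=2$ is optimal in Theorem 4.

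## 7 Conclusion

Under SC, the coherence order can carry out any polynomial-time, linear-space computation while the RF graph shows little more than its result. Under the Search Hypothesis, no fixed power of the RF reduction can therefore be guaranteed as a speedup when threads are unbounded. Under the CNF Hypothesis, for fixed $t$ and inverse-polynomial $\rho$, the optimal time per RF class is $\min\{1/\rho,n^t\}$ up to a fixed polynomial factor.

These are worst-case statements, and they are consistent with the modest overheads measured in [8]. They show that the reduction ratio alone cannot certify that coarsening will pay. The exact additive constant in the exponent for fixed $t$, and the best exponent in polynomial space, remain open.

## A Proof of Proposition 1

We use two published results.

- TruSt's exploration tree has one leaf per Mazurkiewicz class, depth and degree $O(n^2)$, and children computable in polynomial time [2; 3, Section 4.1].
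- Whether an RF graph is induced by an SC execution can be decided, with a witness, in time $n^{t+O(1)}$ [5; see also 19, Section 1.1].

Running TruSt with a dictionary of RF graphs takes time $n^{O(1)}C_{\mathrm{Maz}}$. For polynomial space, rerun TruSt repeatedly. Each run outputs an execution with the lexicographically next RF graph.

It remains to achieve $C_{\mathrm{RF}}\,n^{t+O(1)}$, since running two algorithms in parallel attains the minimum. We give a version of the algorithm of [5] that makes the number of consistency calls explicit.

Call an event set *closed* if it contains the program-order predecessors and read sources of its members. Write ${\downarrow}e$ for the least closed set containing $e$. Restricting an execution to a closed set gives an execution with the same read sources.

Let $I$ be the RF graph of a nonmaximal execution, and let $e$ be the next event of its first unfinished thread. The *children* of $I$ are the restrictions to $I\cup{\downarrow}e$ of the maximal RF graphs extending $I$. Each such maximal graph extends exactly one child. We obtain a tree of depth at most $n$ whose leaves are the RF classes.

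To explore $I$, first list the children in which $e$ is a write or has its source in $I$, counting initial writes as part of $I$. Explore each listed child once. If $e$ is a read, do the following whenever a leaf $G$ is found below $I$. For each write $w$ of $G\setminus I$ to the location of $e$ with $e\notin{\downarrow}w$, test the graph consisting of $I\cup{\downarrow}w$ and $e$ reading from $w$. List it if it is consistent and new. There are $O(n^2C_{\mathrm{RF}})$ tests in total.

We show by downward induction on $|I|$ that all leaves below $I$ are found. It suffices to show that every child is listed, which we do by induction on the size of the child.

Consider a child in which $e$ reads from $w\notin I$. The set $(I\cup{\downarrow}w)\setminus\{w\}$ is closed. Execute it, then $e$, then $w$, and continue to a maximal execution $G$. In $G$, the source of $e$ lies in this closed set, so $G$ is below a smaller child. That child is listed, so $G$ is found, and $G$ causes the required child to be listed. ∎

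## B Proof of Theorem 2

We first implement a small language of hidden variables, and then compile register programs into it.

### B.1 Scripts

Fix $q\ge2$. Variables range over $\{0,\dots,q-1\}$. A *script* is a sequence of stages $1,\dots,Z$ of three kinds.

- **choose$(V)$** introduces a new variable.
- **check$(\psi_1\vee\dots\vee\psi_k)$** has $k\ge1$ terms. Each term is a nonempty conjunction of atoms $V=a$ over variables already chosen. The check mentions at most four variables, and no atom occurs twice.
- **reveal$(V)$** gives the value of a chosen variable to the controller.

A check *uses* the variables it mentions, and reveal$(V)$ uses $V$. Let $\deg V$ be the number of stages using $V$. We require that every variable $V$ is used, and that its last use is either a reveal or a check in which every term has an atom on $V$.

A *site* of $(V,a)$ is a triple $u=(V,a,z)$ such that stage $z$ is reveal$(V)$ or a check containing the atom $V=a$. Each site has a location $x_u$. All other locations below are flags.

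The controller runs its code for the stages in order. It *passes* a stage if it gets through that code without ending.

For stage $z=$ choose$(V)$, there are two new threads for each value $a$.

```
Controller:   go[z] := 1
              for every a: expect(ready[V,a])

Sealer(V,a):  expect(go[z])
              for the sites u of (V,a), in decreasing stage order:
                  x[u] := 1
              sealed[V,a] := 1

Token(V,a):   for every b != a: expect(sealed[V,b])
              ready[V,a] := 1
              for the sites u of (V,a), in increasing stage order:
                  x[u] := 0;  wrote[u] := 1
```

For a check at stage $z$, there is one new thread for each term. Term indices are taken modulo $k$.

```
Controller:   go[z] := 1
              for every j: expect(done[z,j])

Tester(z,j):  expect(go[z])
              for the sites u of term j-1: expect(wrote[u])
              for the sites u of term j:   expect(x[u])
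              done[z,j] := 1
```

For stage $z=$ reveal$(V)$, the controller goes through the sites $u=(V,a,z)$. For each, it performs `expect(wrote[u])` and then reads $x_u$. If none of the reads of the locations $x_u$ returns $1$, it ends. Otherwise it records the value $a$ that gave $1$.

### B.2 Hidden Values

Consider a maximal execution. Each sealer and each token performs either all of its writes or none. Call a site $u$ *early* if both writes to $x_u$ occur and the token's write comes first.

**Lemma 6.** *For each $V$, at most one pair $(V,a)$ has an early site. Its early sites form an initial segment of its sites in stage order.*

*Proof.* Suppose that $(V,a)$ and $(V,b)$, with $a\ne b$, have early sites $u$ and $u'$. The token write at $u$ precedes the sealer write at $u$, and hence the write to `sealed[V,a]`. Token$(V,b)$ reads that flag before writing anything. So the token write at $u$ precedes the token write at $u'$. By symmetry it also follows it, a contradiction.

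The second claim holds because the token and the sealer visit the sites in opposite orders. ∎

Let $\nu(V)$ be the value that has early sites, and let $\lambda(V)$ be their number. If there are none, put $\nu(V)=\lambda(V)=0$.

**Lemma 7.** *If the controller passes a check, then some term has only early sites, so $\nu$ satisfies the check. If it passes reveal$(V)$, it records $\nu(V)$. If it passes the last use of $V$, then all sites of $(V,\nu(V))$ are early.*

*Proof.* Suppose that a check is passed and that each term $j$ has a site $u_j$ that is not early. Let $r_j$ be the read of $x_{u_j}$ by Tester$(z,j)$. All expectations of the testers succeeded. Thus both writes to $x_{u_j}$ occur, and $r_j$ reads from the sealer.

The token writes after the sealer, so it also writes after $r_j$. Its write precedes `wrote[u_j] := 1`, which Tester$(z,j+1)$ observes before $r_{j+1}$. Hence $r_j$ precedes $r_{j+1}$ for every $j$ modulo $k$, which is impossible.

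At a reveal, both writes to $x_u$ precede the controller's read. For the sealer this holds because choose$(V)$ was passed, and for the token because of `wrote[u]`. The read therefore returns $1$ exactly when $u$ is early.

Finally, by our requirement on last uses, passing the last use of $V$ gives an early site of $V$ at that stage. Lemma 6 completes the proof. ∎

**Lemma 8.** *Every valuation satisfying all checks equals $\nu$ in some maximal execution in which the controller passes all stages.*

*Proof.* Call Token$(V,a)$ *selected* if the valuation gives $V$ the value $a$. We schedule the stages in order. After each stage, the sealers and selected tokens introduced so far will have finished. Every other token introduced so far will have processed exactly its sites up to that stage.

At choose$(V)$, after `go`, run the sealers of the unselected values. Then run the selected token to its end, followed by its sealer. Run the other tokens through their `ready` writes, and let the controller read these flags.

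At a check, take a true term $j$. Its tokens are selected, so its `wrote` flags are set. After `go`, run the testers in the cyclic order $j+1,\dots,j$. After each tester, let the unselected tokens of its term process their sites at this stage. Each tester then finds the flags of the preceding term set. It also finds $1$ in each of its locations, since a selected token wrote before the sealer and an unselected token has not yet written. The controller then reads the `done` flags.

At a reveal, let the unselected tokens process their sites, and then run the controller.

Exactly the sites of selected tokens are early. Each selected token has a site at the last use of its variable, so $\nu$ is the given valuation. ∎

### B.3 Counting All Classes

An execution *ends at* $z\le Z$ if the controller ends in stage $z$ without passing it. It ends at $Z+1$ if all stages are passed.

Let $\mathrm{Sol}_z$ be the set of valuations of the variables chosen at stages at most $z$ that satisfy all checks before $z$. Let $R_z$ be the number of their restrictions to the variables revealed before $z$. A variable is *open at $z$* if it is chosen at a stage at most $z$ and last used at a stage at least $z$.

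**Lemma 9.** *For a constant $\kappa$ depending only on $q$, the maximal executions ending at $z$ have at most $\kappa R_z$ RF graphs and at most*
$$\kappa\,|\mathrm{Sol}_z|\prod_{V\text{ open at }z}(1+\deg V)$$
*full graphs. The full graphs ending at $Z+1$ are in bijection with $\mathrm{Sol}_{Z+1}$. Two of these have the same RF graph exactly when their valuations agree on the revealed variables.*

*Proof.* Assign each read instruction to the stage whose code contains it. The threads are deterministic, so the sources of the executed reads determine the RF graph of a maximal execution.

In a stage before $z$, every expectation succeeds. Its source is then fixed, because each location has only one instruction writing $1$. The other reads of these stages belong to reveals. Such a read has the sealer as its source at the revealed value, and the token at every other value.

In a stage after $z$, the flag `go` is never written. Every thread of that stage therefore ends at its first read, whose source is the initial write.

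Stage $z$ has a number of read instructions bounded in terms of $q$. Each is either unexecuted or has one of at most three sources. Let $\kappa$ bound the number of these patterns. The RF graph is determined by the pattern and the earlier revealed values. By Lemma 7, $\nu\in\mathrm{Sol}_z$ and these values agree with $\nu$. This gives the first bound.

Only the locations $x_u$ have two write instructions. So the pattern and the pairs $(\nu(V),\lambda(V))$ determine the full graph. If $V$ was last used before $z$, then $\nu(V)$ determines $\lambda(V)$ by Lemma 7. If $V$ is open, then $0\le\lambda(V)\le\deg V$. This gives the second bound.

At $Z+1$ there is no pattern and no open variable. The full graph and $\nu$ determine each other, and Lemma 8 realizes every $\nu\in\mathrm{Sol}_{Z+1}$. Likewise, the RF graph and the revealed values determine each other. ∎

### B.4 Compiling a Register Program

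Put $s=\lceil2/\varepsilon\rceil$ and $q=2^s$. Split the registers into $g=\lceil S/s\rceil$ blocks of $s$ bits, padding with zero registers. Constants below depend only on $\varepsilon$. We use three macros.

- To *copy* $V$ to a new variable $V'$, choose $V'$ and check $\bigvee_a(V=a\wedge V'=a)$.
- To *constrain* at most four distinct variables $V_i$ to a relation, check $\bigvee_i\bigvee_{b\ne a_i}(V_i=b)$ for each tuple $(a_i)$ outside the relation.
- To *retire* $V$, check $\bigvee_a(V=a)$.

Copy checks and retirement checks are valid last uses. Between steps, each block is held in a *stored* variable. All other variables are *temporary*. The script consists of the following steps.

1. **For each block, an input step.** Choose a temporary and constrain its non-input bits to be zero. Copy it to a stored variable, and retire the temporary.
2. **For each instruction, a computation step.** Copy the at most three blocks involved to temporaries. Choose another temporary and constrain it to be the new content of the target block. Copy this temporary, and those of the other blocks involved, to new stored variables. Retire all the temporaries.
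3. **For each block, an output step.** Copy the block to a temporary $U$. Choose $U'$ and constrain it to be $U$ with the non-output bits cleared. Retire $U$ and reveal $U'$.

There are $O(S+T)$ stages, each with $O(1)$ sites. So the concurrent program has $O(S+T)$ instructions and can be built in polynomial time.

A valuation satisfying all checks is determined by its input bits $x$. Every $x$ occurs, and the revealed values encode exactly $f(x)$. Lemma 9 gives claim 1 and both lower bounds.

Now fix a stage $z$. In a valuation from $\mathrm{Sol}_z$, the variables of completed steps are determined by the input bits. The current step introduces at most seven variables, so $|\mathrm{Sol}_z|\le q^7\,2^N$. Each reveal is the last stage of its step. The values revealed before $z$ are therefore a fixed part of some $f(x)$, and $R_z\le|\mathrm{im}\,f|$.

Every stored variable has degree two. Its last use precedes the choice of the next stored variable for the same block, so at most $g$ stored variables are open. At most four temporaries are open, each of degree at most $q^4+3$. The product in Lemma 9 is thus $O(3^g)=O(2^{\varepsilon S})$. Summing over $z$ proves claims 2 and 3. ∎

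## C Proof of Theorem 3

Suppose that such an algorithm exists, where we may take $\delta<1$. Fix any $d$. Given a register program with $S\le dN$ and one output bit, apply Theorem 2 with $\varepsilon=\delta/(2d)$. Let the controller execute `error` if it reaches its end holding $1$. This local step changes neither count.

The program is unsafe exactly when the register program is satisfiable. Both $n$ and $C_{\mathrm{RF}}$ are $O(N+T)$, and
$$C_{\mathrm{Maz}}=O\big((N+T)\,2^{(1+\delta/2)N}\big).$$
Since $(1+\delta/2)(1-\delta)\le1-\delta/2$, satisfiability is decided in time $2^{(1-\delta/2)N}(N+T)^{O(1)}$. This holds for every $d$, contradicting the Search Hypothesis. ∎

## D Proof of Theorem 4

For the first claim, apply Theorem 2 with $\varepsilon=\eta/(\alpha d)$ and run the checker. Count the output executions in which the controller reaches its end, discarding each after inspection. The count is $|\mathrm{im}\,f|$. The space is polynomial and the time is $2^{(\alpha+\eta)N}(N+T)^{O(1)}$.

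For the second claim, let the integers be $a_1,\dots,a_m$ and the target be $b$. Add a zero if needed so that $m=2N$. Choose a random prime $p$ of $3m$ bits. There are $\Omega(2^{3m}/m)$ such primes. Each of the at most $2^m$ nonzero differences between $b$ and a subset sum has only polynomially many prime divisors. So, with high probability, reduction modulo $p$ creates no false solution.

Define
$$f_0(x)=\sum_{i=1}^{N}x_ia_i \bmod p,\qquad f_1(x)=\Big(b-\sum_{i=1}^{N}x_ia_{N+i}\Big)\bmod p,$$
and let $f(\sigma,x)=f_\sigma(x)$ for $\sigma\in\{0,1\}$. All three functions have register programs of polynomial length with $O(N)$ registers. The modular instance is solvable exactly when the images of $f_0$ and $f_1$ meet, that is, when
$$|\mathrm{im}\,f|<|\mathrm{im}\,f_0|+|\mathrm{im}\,f_1|.$$
Three applications of the first claim decide this. ∎

## E Proof of Theorem 5

Put $r=t-2$. Take a CNF formula with $N$ variables and $m\ge1$ clauses. Set aside $r$ groups of $s$ *hidden* variables, where $s$ is chosen in E.4. The other $N'=N-rs$ variables are *visible*. Let $q=2^s$, and identify the assignments to a group with the residues modulo $q$. Define
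$$D=2r+3,\qquad K=D(r+1)+1,\qquad Q=r(q+1)+2,\qquad J=(r+1)Q+1.$$
Let $W$ be the least multiple of $q$ greater than $J+Q$, and let $B=(m+2)W$. Implied constants depend only on $t$ and $\gamma$.

### E.1 The Program

The threads are $X_0,\dots,X_{r+1}$.

**Rings.** For $1\le i\le r+1$, ring $i$ has $K$ locations. Its *leader* is $X_{i-1}$ and its *follower* is $X_i$. A *section* of a thread on a location is opened by writing a marker and closed by expecting the same marker. Leaders use marker $1$ and followers use marker $2$.

Each end of a ring executes *ticks* numbered $0,\dots,BK-1$.

- The leader has a section $L_k$ on location $k\bmod K$ for $K-2\le k<BK$. It is opened in tick $k-K+2$ and closed in tick $k$.
- The follower has a section $F_l$ on location $l\bmod K$ for $0\le l<BK-1$. It is opened in tick $l$ and closed in tick $l+1$.

A tick consists of its opening write, if any, followed by its closing read, if any. Tick $vK+a$, with $0\le a<K$, has *position* $a$ in *block* $v$.

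**Middle threads.** For $1\le i\le r$, put $b_i(v)=1$ if $j=\lfloor v/W\rfloor$ lies in $\{1,\dots,m\}$ and the assignment $v\bmod q$ to group $i$ satisfies clause $j$. Otherwise put $b_i(v)=0$.

Thread $X_i$ merges its two tick sequences block by block, keeping each in order. In block $v$, its leader tick at position $a$ comes after its follower tick at position
$$\min\{a+D\,b_i(v),\,K-1\}$$
and before its next follower tick.

**Clause locations.** For $1\le j\le m$, thread $X_{r+1}$ writes $y_j:=1$ immediately after position $1$ of block $jW$. Thread $X_0$ writes $y_j:=0$ immediately after position $D$ of block $jW+Q$.

**Progress flags.** After block $v$, thread $X_i$ sets a flag $p_{i,v}$. We add the following expectations.

- **(a)** For each ring $i$, the follower expects $p_{i-1,1}$ before block $0$. The leader expects $p_{i,0}$ before block $Q+1$.
- **(b)** $X_{r+1}$ expects $p_{0,Q-1}$ before block $0$, and $X_0$ expects $p_{r+1,0}$ before block $Q+1$.
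- **(c)** For $0\le j\le m$, before block $(j+1)W$, thread $X_0$ expects $p_{i,jW+J}$ for all $i\ge1$. We call this *checkpoint $j$*.

**The query.** After its last block, $X_1$ sets flags $c_1,\dots,c_{N'}$ in order. After its own last block, $X_0$ expects $p_{i,B-1}$ for all $i\ge1$. Call an execution *synchronized* if $X_0$ passes these expectations.

Thread $X_0$ then reads $c_1,\dots,c_{N'}$ in order and takes the results as the visible assignment. For each clause $j$ that this assignment does not satisfy, it performs `expect(y_j)`. Finally it executes `error`.

The program has $n_0=O(m(q+N))$ instructions.

### E.2 Delays Determine the Write Orders

Call a section *complete* if its closing read is executed and succeeds. At each end of a ring, the complete sections form an initial segment. Two complete sections on the same location are disjoint in time. Indeed, a thread does not rewrite a location during its own section on it, so an opening write by the other thread would make the closing read fail.

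Suppose that $F_0$ is complete. By (a), $L_K$ is complete and precedes it. The ring's *delay* is the largest $u\ge1$ such that $L_{uK}$ is complete and precedes $F_0$.

**Lemma 10.** *For complete sections $L_k,F_l$ on the same location, $L_k$ precedes $F_l$ if and only if $k-l\le uK$.*

*Proof.* Each thread opens its next section before closing the current one. If $L_k$ precedes $F_l$, then $L_{k+1}$ therefore opens before $F_{l+1}$ does. The symmetric statement also holds. So the pairs $(L_k,F_l)$ and $(L_{k+1},F_{l+1})$ have the same order whenever all four sections are complete.

The difference $k-l$ is a multiple of $K$. If it is positive, then $(L_k,F_l)$ has the same order as $(L_{k-l},F_0)$, and the claim follows from the definition of $u$.

Suppose that $k\le l$. If $k\ge K$, the previous case shows that $L_k$ precedes $F_{k-K}$, and hence $F_l$. If $k<K$, then $L_k$ closes before $L_K$ does, and so precedes every follower section. ∎

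Apply the lemma to $(L_{uK+l},F_l)$ and to $(L_{uK+l-1+K},F_{l-1})$. For $l\ge1$, if these four sections are complete, we obtain the following order on whole ticks:
$$\text{leader tick }uK+l\;<\;\text{follower tick }l\;<\;\text{leader tick }uK+l+1.\tag{1}$$

Write $u_i$ for the delay of ring $i$, and put $d_i=u_1+\dots+u_i$, with $d_0=0$. The *hidden assignment* gives group $i$ the value $(Q-d_i)\bmod q$.

**Lemma 11.** *If $X_0$ passes checkpoint $0$, then $1\le u_i\le Q$ for all $i$, and $d_{r+1}=Q$. If it passes checkpoint $j\ge1$, then the later write to $y_j$ has value $1$ exactly when the hidden assignment satisfies clause $j$.*

*Proof.* Suppose that checkpoint $j\ge0$ is passed. Then every thread has finished block $jW+J$, so all delays are defined. The section $L_{u_iK}$ closes in the leader's block $u_i$, before $F_0$ opens. By (a), this happens before the leader's block $Q+1$. Hence $u_i\le Q$.

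Put $e_i=jW+d_{r+1}-d_i$. Then $e_i\le jW+J-1$, so the sections needed to apply (1) in these blocks are complete.

Let $\xi$ be the instant after position $1$ of block $e_{r+1}=jW$ in $X_{r+1}$. For $j\ge1$, take $\xi$ to be that thread's write to $y_j$. It lies between the follower ticks at positions $1$ and $2$.

Suppose that $\xi$ lies between the follower ticks at positions $a\ge1$ and $a'$ in block $e_i$ of $X_i$. By (1), it lies between the leader ticks at positions $a$ and $a'+1$ in block $e_{i-1}$ of $X_{i-1}$. If $i>1$, the merging rule then places it between that thread's follower ticks at positions
$$a+Db_{i-1}(e_{i-1})\quad\text{and}\quad a'+2+Db_{i-1}(e_{i-1}).$$
Iterate down the chain, and let $\Sigma=\sum_{i=1}^r b_i(e_i)$. We find that $\xi$ lies between the ticks at positions
$$1+D\Sigma\quad\text{and}\quad D+D\Sigma$$
in block $e_0$ of $X_0$. All positions encountered are at most $D(r+1)=K-1$. So the argument never leaves a block, and the minimum in the merging rule never truncates a position that we use.

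For $j=0$, condition (b) places $\xi$ after block $Q-1$ and before block $Q+1$ of $X_0$. Hence $d_{r+1}=e_0=Q$.

For $j\ge1$, we now have $e_i=jW+Q-d_i$. Thus $\lfloor e_i/W\rfloor=j$ and $e_i\equiv Q-d_i\pmod q$. So $\Sigma\ge1$ exactly when the hidden assignment satisfies clause $j$. Thread $X_0$ writes $y_j$ between positions $D$ and $D+1$ of block $e_0$. The write $\xi$ precedes this write if $\Sigma=0$ and follows it if $\Sigma\ge1$. ∎

**Lemma 12.** *Every pair of a hidden and a visible assignment occurs in a synchronized execution.*

*Proof.* Choose $u_1,\dots,u_r\in\{2,\dots,q+1\}$ successively to obtain the hidden assignment. Put $u_{r+1}=Q-d_r\ge2$.

Schedule the blocks in rounds. In round $\tau$, thread $X_i$ executes block $\tau-d_i$, if it exists, together with the expectations before it and the flag after it. The active threads form an interval of the chain.

Within a round, start from the code of the first active thread. After each of its leader ticks, insert the next thread's corresponding follower tick, together with that thread's instructions up to its next follower tick or the end of its block. Repeat along the interval. Each ring with delay $u$ then satisfies (1) for every $l\ge0$, wherever the ticks exist.

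Consider $L_k$ and $F_l$ on one location. If $k\le uK+l$, then $L_k$ closes before $F_l$ opens. Otherwise $k\ge uK+l+K$, so $L_k$ opens in tick $uK+l+2$ or later, after $F_l$ closes. All closing reads therefore succeed, and the delays are the chosen ones.

An expectation of $p_{i',v'}$ before block $v$ of $X_i$ succeeds if $v'+d_{i'}<v+d_i$. This holds for (a) because $2\le u_i\le Q$, for (b) because $d_{r+1}=Q$, and for (c) because $J+Q<W$.

After all rounds, let $X_0$ read the final flags. For each $k$ in turn, schedule the write and the read of $c_k$ in the order required by the visible assignment. ∎

Lemmas 11 and 12 show that the program is unsafe exactly when the formula is satisfiable.

### E.3 Counting All Classes

In a synchronized execution, every expectation before the query succeeds and has a fixed source. By Lemmas 10 and 11, the delays and the visible assignment determine the full graph. There are at most $Q^r$ delay vectors, since $d_{r+1}=Q$. The full graph also determines the delays. By Lemma 12, the number of synchronized Mazurkiewicz classes therefore lies between $q^r2^{N'}$ and $Q^r2^{N'}$.

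A synchronized RF graph is determined by the visible assignment and the first failed clause expectation, if any. The number of these graphs lies between $2^{N'}$ and $(m+1)2^{N'}$.

In any other execution, $X_0$ does not start reading the visible bits. Each thread executes a prefix of a fixed instruction sequence, and all its reads except possibly the last have fixed sources. There are at most $(n_0+1)^{2t}$ such RF graphs. Given one of them, the coherence order is determined by the following data.

- The delays of the rings in which $F_0$ is complete. These order all complete sections by Lemma 10.
- The positions in coherence order of the opening writes of incomplete sections. There are at most $K+1$ such writes per ring.
- The order of the writes to at most one location $y_j$. Thread $X_0$ writes $y_{j+1}$ only after checkpoint $j$, and Lemma 11 determines the order on $y_j$ once that checkpoint is passed.

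So the unsynchronized executions contribute at most $n_0^{c}$ classes of either kind, for a constant $c$ depending only on $t$.

### E.4 Choosing the Parameters

Let $\mu=\min\{\gamma,r\}$, and suppose that the algorithm excluded by the theorem exists. Decreasing $\delta$ only weakens this supposition, so assume $\delta<\mu$. Put
$$\Lambda=r+\lceil 2c+4r/\mu\rceil,\qquad s=\lfloor N/\Lambda\rfloor,$$
and fix a sufficiently small rational $\eta>0$.

If $N$ is below a suitable constant, use exhaustive search. Do the same if $m>q^\eta$, since then $2^N\le(2q)^\Lambda$ is polynomial in $m$. In the remaining case $n_0\le q^{1+2\eta}\le q^2$, and so $n_0^c\le2^{N'}$. By E.3,
$$2^{N'}\le C_{\mathrm{RF}}\le(m+2)2^{N'},\qquad q^r2^{N'}\le C_{\mathrm{Maz}}\le(Q^r+1)2^{N'}.$$
Thus $1/\rho=q^{r\pm O(\eta)}$.

If $\gamma>r$, let $X_0$ and $X_1$ both begin by writing to the same $k=\lceil(\gamma-r)s\rceil$ fresh locations, in the same order. No thread reads these locations. All $2^k$ coherence orders can be realized before the rest of the program starts. This multiplies $C_{\mathrm{Maz}}$ by exactly $2^k$ and leaves $C_{\mathrm{RF}}$ unchanged. For every $\gamma$ we now have $1/\rho=q^{\gamma r/\mu\pm O(\eta)}$.

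Pad the program with writes to private locations until its size is
$$n=\big\lceil q^{(1+3\eta)r/\mu}\big\rceil.$$
Neither count changes, and $1/\rho=n^{\gamma\pm O(\eta)}$. The promise therefore holds for small $\eta$. Since $n^2\le2^{N'}$, the program can be built in time $O(2^{N'})$.

The supposed algorithm now decides the formula in time
$$O\big((m+2)\,2^{N'}n^{\mu-\delta}\big)\le2^{N'}q^{\,r-\delta+O(\eta)}=2^Nq^{-\delta+O(\eta)}.$$
For small $\eta$, this is $O\big(2^{(1-\delta/(2\Lambda))N}\big)$, which contradicts the CNF Hypothesis. ∎
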